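\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\res}{\operatorname{res}}

\title{Optimal Rate Exponents for Payoff-based Generalized Nash Equilibrium
Learning in Strongly Monotone Games with Non-shared Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized Nash equilibrium (GNE) problems with a strongly monotone,
Lipschitz pseudo-gradient and linear constraints that need not be shared: a
constraint may involve a player without binding her. The players observe exact
cost and constraint values and follow a common schedule. Under a boundedness and
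feasibility assumption, we determine the best worst-case exponent with which the
equilibrium residual of the played action can decay. It is governed by the rank
$r$ of the matrix of coefficients of the unbound players. For $r\ge1$ and
$1\le p\le\infty$, the exponent in $L^p$ is $1/q$, where $q$ is the median of
$r-1$, $p$ and $r$. In particular, a deterministic procedure keeps the residual
of every play at $O(t^{-1/r})$, and this order is optimal. The distance to
equilibrium admits no uniform rate. The lower bounds are proved for suitable
constraint systems of each rank $r\ge1$. They apply to centralized randomized
rules, and they hold arbitrarily close to the Nesterov--Scrimali threshold for
geometric convergence.
\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium (GNE) problem, the actions available to a
player depend on what the others do \cite{Debreu,FK}. Often this dependence is
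one-sided. A transmitter must maintain its own signal quality, and the
transmitters that interfere with it have no such obligation. A downstream plant
can draw only the water that upstream plants leave. In such systems a player
typically sees the value of her cost and of the constraints, but not the
functions behind them. We ask how fast play can approach an equilibrium under
this payoff-based information.

Existing payoff-based rates concern \emph{shared} constraints, which bind every
player who enters them. For strongly monotone games with shared linear
constraints, Tatarenko and Kamgarpour \cite{TK24} give the mean-square rate
$O(t^{-4/7})$. In \cite{TK25} they add local constraints and one-point feedback.
Recent gradient-based work allows nonlinear shared constraints \cite{TLB,TW}. All
these results use the fact that some equilibria solve a monotone variational
inequality.

Without sharing, one faces a quasi-variational inequality. Jordan, Lin and
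Zampetakis \cite{JLZ} obtain first-order rates when players face different
constraints. As noted in \cite{TK24}, their solution concept does not imply
convergence to a GNE. Nesterov and Scrimali \cite{NS} prove geometric convergence
of a gradient-based method when $\alpha L/\nu<1$. Here $L/\nu$ is the condition
number of the pseudo-gradient, and $\alpha$ measures how fast the feasible sets
move. On the negative side, coupled constraints can make min-max problems
PPAD-hard \cite{BCCF}. We know of no earlier optimal learning rate for
non-shared constraints.

We determine the optimal exponent of this rate for strongly monotone games with
linear constraints, under Assumptions~\ref{as:smooth}--\ref{as:feas} below.
Feedback is exact and the players follow a common schedule. Let $r$ be the rank
of the matrix of those coefficients with which players enter constraints that do
not bind them. It is at most the number of non-shared constraints, and $r=0$ is
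the shared case. Our results are as follows.
\begin{enumerate}
\item[1)] For $r\ge1$, we give procedures under which the $L^p$ norm of the
equilibrium residual at time $t$ is $O(t^{-1/q})$, where
\begin{equation}\label{eq:q}
q=\operatorname{median}\{r-1,\,p,\,r\},\qquad 1\le p\le\infty .
\end{equation}
There is an extra logarithmic factor if $p=r-1$. The coupling need not be weak,
and the exponent does not otherwise depend on the numbers of players or
constraints (Theorem~\ref{th:upper}).
\item[2)] For every $r\ge1$ there is a constraint system on which no learning
rule has a better worst-case exponent. On it, no rule has any uniform rate for
the distance to equilibrium, which is the criterion of \cite{TK24}. Moreover,
$\alpha L/\nu$ can be taken arbitrarily close to $1$ (Theorem~\ref{th:lower},
Corollary~\ref{cor:main}).
\end{enumerate}

The upper bounds reduce the game to an $r$-dimensional fixed-point problem. This
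is in the spirit of the parametrized variational inequalities of \cite{NTF} and
the treatment of rank-one bimatrix games in \cite{AGMS}. We then use dyadic
refinement, as in Lipschitz optimization \cite{Munos}, and the bisection of Chen
and Deng \cite{CD}. The lower bounds borrow hidden paths from \cite{HPV} and
constraints that force one player to copy another from \cite{BCCF}.

For $r\ge2$, finding an $\epsilon$-approximate fixed point takes on the order of
$\epsilon^{-(r-1)}$ evaluations \cite{HPV,CD,CT}, and our lower bound for
$p\le r-1$ is a reduction from \cite{CT}. That theory judges only the final
output, whereas a learner has to play every point that she evaluates. The main
new finding is that this changes the exponent whenever $p>r-1$, even without
noise. A related price for last-iterate convergence is known in noisy zero-sum
games \cite{FMKVP}.

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$ and $s_+=\max\{s,0\}$. Superscripts refer to
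players, and $\mathbf e_k$ is the $k$th coordinate vector. The norm $\|\cdot\|$
is Euclidean for vectors and spectral for matrices. The Euclidean projection onto
a closed convex set $Y$ is $\Pi_Y$, and $B^\dagger$ is the pseudo-inverse of a
matrix $B$.

\section{Game Settings}

Player $i\in[N]$ selects $a^i\in\R^{d_i}$ and incurs the cost $J^i(a)$, where
$a=[a^1,\dots,a^N]\in\R^D$. There are $n$ constraints
\[
g(a)=Ka-l\le0,\qquad K=[K^1,\dots,K^N]\in\R^{n\times D}.
\]
Constraint $j$ \emph{binds} a nonempty set $\mathcal N_j\subseteq[N]$ of players.
Thus player $i$ chooses from
\[
C^i(a^{-i})=\{a^i:\ g_j(a^i,a^{-i})\le0\text{ for all $j$ with }i\in\mathcal N_j\}.
\]

\begin{definition}
A joint action $a$ is a GNE if, for every $i$, the action $a^i$ minimizes
$J^i(\cdot,a^{-i})$ over $C^i(a^{-i})$.
\end{definition}

\begin{definition}
Let $B=[B^1,\dots,B^N]$ be obtained from $K$ by setting row $j$ of $K^i$ to zero
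whenever $i\notin\mathcal N_j$. We call $E=K-B$ the \emph{externality matrix} and
put $r=\operatorname{rank}E$. A constraint is \emph{shared} if its row of $E$
vanishes.
\end{definition}

A local constraint on a single player's own action counts as shared.

\begin{assumption}\label{as:smooth}
Every $J^i$ is continuously differentiable on $\R^D$.
\end{assumption}

\begin{assumption}\label{as:mon}
The pseudo-gradient $M=[\nabla_{a^1}J^1,\dots,\nabla_{a^N}J^N]$ is $L$-Lipschitz,
$\|M(0)\|\le G$, and $\langle M(a)-M(b),a-b\rangle\ge\nu\|a-b\|^2$ for all $a,b$,
where $\nu>0$. We put $\kappa=L/\nu$.
\end{assumption}

\begin{assumption}\label{as:feas}
The shared constraints define a nonempty set $A\subseteq\{a:\|a\|\le R\}$. For
every $b\in A$, the set $\{a:Ba+Eb\le l\}$ is nonempty.
\end{assumption}

If each constraint binds one player, Assumption~\ref{as:feas} is the classical
requirement that the action sets be compact and that each player always have a
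feasible reply \cite{Debreu}.

Each cost is convex in the player's own action, and the constraints are linear.
Hence $a$ is a GNE if and only if $g(a)\le0$ and there are $\lambda^i\in\R^n_+$
with
\begin{equation}\label{eq:kkt}
M^i(a)+(B^i)^\top\lambda^i=0,\qquad\langle\lambda^i,g(a)\rangle=0,\qquad i\in[N].
\end{equation}
We measure the error of a joint action by how much the data must change to make
it an equilibrium.

\begin{definition}
Let $\Gamma_{v,w}$ be the game with costs $J^i(a)+\langle v^i,a^i\rangle$ and
constraints $Ka\le l+w$. The \emph{residual} of $a$ is
\[
\res(a)=\inf\{\|v\|+\|w\|:\ a\text{ is a GNE of }\Gamma_{v,w}\}.
\]
\end{definition}

If $\res(a)<\epsilon$, then after a change of $l$ by at most $\epsilon$ the
action $a$ is feasible, and by strong convexity no player can gain more than
$\epsilon^2/(2\nu)$.

\begin{lem}\label{lem:res}
Under Assumptions~\ref{as:smooth} and~\ref{as:mon}, the residual is finite and
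$(L+\|K\|)$-Lipschitz, and it vanishes exactly at the GNEs.
\end{lem}

\subsection{Formulation as a family of games with shared constraints}
Let the rows of $Q\in\R^{r\times D}$ be an orthonormal basis of the row space of
$E$. Put $P=EQ^\top$, so that $E=PQ$ and $P$ is injective. Put $Y=QA$. Freezing
the externality at a value $u\in\R^r$ gives the nonempty polyhedron
\[
C(u)=\{a:\ Ba\le l-P\,\Pi_Yu\}\subseteq A .
\]
Let $a^*(u)$ be the variational GNE of the game with shared constraint set
$C(u)$. It is the unique point of $C(u)$ with
$\langle M(a^*(u)),a-a^*(u)\rangle\ge0$ for all $a\in C(u)$. The mismatch between
the resulting externality and the frozen one is
\[
F(u)=Qa^*(u)-u .
\]
Let $H$ be the largest value of $\|B_I^\dagger\|$ over submatrices $B_I$ formed
by linearly independent rows of $B$, and put $L_*=2\kappa^2H\|E\|$.

\begin{lem}\label{lem:family}
Under Assumptions~\ref{as:smooth}--\ref{as:feas}:
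\begin{enumerate}
\item[1)] $a^*(\cdot)$ is $L_*$-Lipschitz;
\item[2)] $\res(a^*(u))\le\|E\|\,\|F(u)\|$;
\item[3)] $u+F(u)\in[-R,R]^r$ for all $u$, and $F$ has a zero in $[-R,R]^r$. In
particular, a GNE exists.
\end{enumerate}
\end{lem}
Both lemmas are proved in Appendix~\ref{app:basic}.

\section{Payoff-based Learning Algorithm}

At time $t=1,2,\dots$ one joint action $a(t)$ is played. Player $i$ observes the
exact values $J^i(a(t))$ and $g(a(t))$. As in \cite{TK24}, infeasible actions may
be played, and there is a virtual dual player who sees only constraint values.
Every player can simulate her locally. The sets $\mathcal N_j$, the order of the
coordinates and the constants $\nu,L,G,R$ are common knowledge. One of our two
schedules also uses a common random seed. The first $D+1$ plays are
$0,\mathbf e_1,\dots,\mathbf e_D$, and they reveal $K$ and $l$.

\subsection{Algorithm iterates}
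Player $i$ holds a state $\mu^i$. Let $\gamma=\nu/L^2$. Given a parameter $u$ and
an estimate $m=[m^1,\dots,m^N]$ of $M(\mu)$, one iteration is
\begin{equation}\label{eq:alg}
\begin{aligned}
\lambda&\in\arg\min_{\lambda'\ge0}\ \tfrac\gamma2\|B^\top\lambda'\|^2
-\langle\lambda',\,B(\mu-\gamma m)-l+P\,\Pi_Yu\rangle,\\
\mu^i&\leftarrow\mu^i-\gamma\big(m^i+(B^i)^\top\lambda\big),\qquad i\in[N].
\end{aligned}
\end{equation}
The dual player takes the minimizer of least norm. Her problem is the dual of a
projection problem, so the new joint state is $\Pi_{C(u)}(\mu-\gamma m)\in A$.

\subsection{Action choice and gradient estimations}
Given a radius $\sigma\le R/\sqrt D$, one iteration uses $1+D+N\le2D+1$ plays.
First $\mu$ is played. Then $\mu+\sigma\mathbf e_k$ is played for each $k\in[D]$,
and the player $i$ who owns coordinate $k$ sets
\[
m_k=\big(J^i(\mu+\sigma\mathbf e_k)-J^i(\mu)\big)/\sigma .
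\]
By Assumption~\ref{as:mon},
\begin{equation}\label{eq:fd}
\|m-M(\mu)\|\le\sqrt D\,L\sigma/2 .
\end{equation}
Finally, each player $i$ in turn plays $\mu^i+\sigma m^i/(G+2LR)$ while the
others play $\mu^{-i}$. The change in $g$ reveals $K^im^i$. All states lie in
$A\cup\{0\}$, so every play of the iteration is within $\sigma$ of $\mu$.

Starting from $\mu=0$, the dual player can therefore track every $K^i\mu^i$
through \eqref{eq:alg}. These vectors and the $K^im^i$ determine $B\mu$, $Bm$ and
$E\mu$, and hence $Q\mu$. She needs nothing else.

\subsection{Choice of the parameter}
Divide $[-R,R]^r$ dyadically. A \emph{cell} $\Delta$ of level $j$ is a closed
cube with center $u_\Delta$ and half-side $h_j=R2^{-j}$. It has $2^r$ children.
(For $r=0$ there is one cell at each level.) Put
\[
\Lambda=3+(L_*+1)\sqrt r,\qquad
\Lambda'=\Lambda\big(8\sqrt r\,\|E\|+L+\|K\|\big),\qquad
S=(2D+1)\lceil2\kappa^2\ln(2\Lambda)\rceil .
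\]
A \emph{processed} cell carries a joint state $\mu_\Delta$, of which each player
stores her own part. It also carries the public vector
$\hat F_\Delta=Q\mu_\Delta-u_\Delta$. A processed cell of level $j$ is
\emph{live} if $\|\hat F_\Delta\|_\infty\le3\Lambda h_j$.

The root counts as processed, with state $0$. Only children of live cells may be
processed, each at most once. To process a cell $\Delta$ of level $j$, the players
start from the state of its parent. They run
$\lceil2\kappa^2\ln(2\Lambda)\rceil$ iterations \eqref{eq:alg} with $u=u_\Delta$
and $\sigma=h_j/(2\kappa\sqrt D)$, and store the result as $\mu_\Delta$.

\begin{lem}\label{lem:cell}
Under Assumptions~\ref{as:smooth}--\ref{as:feas}, let $\Delta$ be a processed
cell of level $j$.
\begin{enumerate}
\item[1)] For every $u\in\Delta$, we have $\|\mu_\Delta-a^*(u)\|\le\Lambda h_j$
and $\|\hat F_\Delta-F(u)\|\le\Lambda h_j$.
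\item[2)] Processing $\Delta$ takes at most $S$ plays. Each is within
$\Lambda h_j$ of $a^*(u_\Delta)$ and has residual at most $\Lambda'h_j$.
\end{enumerate}
\end{lem}

It remains to choose the order in which cells are processed.

\emph{Sweep schedule.} For $j=1,2,\dots$, process all children of all live cells
of level $j-1$.

\emph{Bisection schedule} ($r\ge2$). For $k\ge1$, search $k$ works on the grid of
centers of the cells of level $k$, with its standard triangulation.

To \emph{label} a grid point $u$, descend from the root through the cells
containing $u$, processing them as needed. Stop at the first cell $\Delta(u)$ that
is not live or has level $k$. For $j\in[r]$, set $b_j=0$ if $u_j$ is minimal on
the grid and $b_j=1$ if it is maximal. Otherwise, set $b_j=1$ if coordinate $j$
of $\hat F_{\Delta(u)}$ is negative and $b_j=0$ if it is not. The label of $u$ is
the least $j$ with $b_j=1$, or $0$ if there is none.

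A simplex is \emph{complete} if it carries all $r+1$ labels. A box of the grid is
\emph{odd} if it contains an odd number of complete simplices. The whole grid is
odd, and the parity of a box is determined by the labels on its boundary
(Appendix~\ref{app:cited}).

The search labels the boundary of the grid. It then repeatedly cuts the current
box along a middle grid hyperplane, labels the cut, and keeps the odd half. It
cycles through the coordinates, skipping sides of one grid step, until a single
grid cube remains. It returns $\bar\mu_k=\mu_{\Delta(u)}$, where $u$ is the
vertex with label $0$ of a complete simplex in that cube.

\begin{lem}\label{lem:search}
Under Assumptions~\ref{as:smooth}--\ref{as:feas}, search $k$ processes at most
$c_r2^{j(r-1)}$ cells of each level $j\le k$, where $c_r=3r^22^r$. Moreover,
$\res(\bar\mu_k)=O(h_k)$, with a constant depending only on $r,\Lambda,\Lambda'$.
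\end{lem}
Lemmas~\ref{lem:cell} and~\ref{lem:search} are proved in Appendix~\ref{app:alg}.

Thus search $k$ takes at most $T_k=2c_rS\,2^{k(r-1)}$ plays. Phase $k$ of the
schedule lasts $2T_k$ plays. Within it, search $k$ starts after a delay drawn
uniformly from $\{0,\dots,T_k-1\}$. At all other times of the phase the players
play $\bar\mu_{k-1}$, where $\bar\mu_0=0$.

\section{Main Results}

\subsection{Convergence rates}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:smooth}--\ref{as:feas}, the following hold for all
$t>D+1$.
\begin{enumerate}
\item[1)] If $r=0$, the sweep schedule gives
$\|a(t)-a^*\|\le3R\,2^{-(t-D-1)/S}$, where $a^*$ is the variational GNE.
\item[2)] If $r\ge1$, the sweep schedule gives
$\res(a(t))\le\Lambda'R\,(3S/t)^{1/r}$. The distance from $a(t)$ to the set of
GNEs tends to $0$.
\item[3)] If $r\ge2$ and $1\le p<\infty$, the bisection schedule gives
\[
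\Ex\res(a(t))^p=O\big((D/t)^{\min\{1,\;p/(r-1)\}}\big),
\]
with an additional factor $\ln t$ if $p=r-1$. The constant depends only on
$p,r,R,\kappa,\Lambda,\Lambda'$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. The sweep schedule.} The map $F$ has a zero. By
Lemma~\ref{lem:cell}, every processed cell containing it is live, so the schedule
never stops. Suppose that a cell of level $j$ is being processed at time $t$.

If $r=0$, then $t\le D+1+jS$ and $\Lambda=3$, so Lemma~\ref{lem:cell} gives 1).
If $r\ge1$, then
\[
t\le D+1+S\sum_{k=1}^j2^{kr}\le3S\,2^{jr}.
\]
Hence $h_j\le R(3S/t)^{1/r}$, and Lemma~\ref{lem:cell} gives the bound in 2). The
plays are bounded, and by Lemma~\ref{lem:res} all their limit points are GNEs.

\textbf{Step 2. The bisection schedule.} Let $t$ belong to phase $k$. Then
$t=O(T_k)$, so $2^{-k(r-1)}=O(D/t)$. Also $k=O(\ln t)$.

The sequence of plays made by search $k$ does not depend on the delays. Each of
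these plays falls at time $t$ with probability at most $1/T_k$.
Lemmas~\ref{lem:res} and~\ref{lem:family} give $\res(\bar\mu_0)\le\Lambda'R$.
Therefore Lemmas~\ref{lem:cell} and~\ref{lem:search} yield
\[
\Ex\res(a(t))^p\le\res(\bar\mu_{k-1})^p
+\frac1{T_k}\sum_{j=1}^kc_rS\,2^{j(r-1)}(\Lambda'h_j)^p
=O\Big(2^{-kp}+2^{-k(r-1)}\sum_{j=1}^k2^{j(r-1-p)}\Big).
\]
The right-hand side is $O(2^{-kp})$ if $p<r-1$, it is $O(k2^{-k(r-1)})$ if
$p=r-1$, and it is $O(2^{-k(r-1)})$ if $p>r-1$. This proves 3).
\end{proof}

\subsection{Optimality of the exponents}
A \emph{learning rule} chooses $a(t)$ as a measurable function of a random seed
and of all earlier cost values of all players. It may know the constraints and
all constants. This includes centralized rules.

Fix $r\ge1$ and $\alpha\in(0,1]$. Consider three players with actions $x\in\R^r$,
$y\in\R^r$ and $z\in\R$. Their local constraints are
\[
x\in X=[-2,2]^r,\qquad y\in[-3,3]^r,\qquad z\in[-3,3].
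\]
There are $r$ further constraints $y\le\alpha x$, which bind player 2 only. The
externality matrix has rank $r$ and norm $\alpha$, and Assumption~\ref{as:feas}
holds. Let $\mathcal G$ be the class of all games with these constraints that
satisfy Assumptions~\ref{as:smooth} and~\ref{as:mon} with
\[
\nu=\alpha-\alpha^2/2,\qquad L=1+\alpha^2,\qquad G=10\sqrt r+1 .
\]
For a given rule, let $e_p(t)$ be the supremum over $\mathcal G$ of the $L^p$
norm of $\res(a(t))$.

\begin{theorem}\label{th:lower}
For every $r\ge1$, every $\alpha\in(0,1]$ and every learning rule:
\begin{enumerate}
\item[1)] for each $t$, some game in $\mathcal G$ with a unique GNE $a^*$ has
$\Ex\|a(t)-a^*\|\ge1/2$;
\item[2)] $\limsup_{t\to\infty}t^{1/r}e_\infty(t)>0$;
\item[3)] if $r\ge2$ and $1\le p<r$, then $\sum_te_p(t)^p=\infty$;
\item[4)] if $r\ge2$, then $\inf_tt^{1/(r-1)}e_1(t)>0$, even if the rule also
observes the gradients of all costs;
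\item[5)] if $r=1$, then $e_1(t)$ is not $O(t^{-\beta})$ for any $\beta>1$.
\end{enumerate}
\end{theorem}

The idea behind 2), 3) and 5) is as follows. We hide a very weak incentive so
that it does not show in the payoffs for a long time. It leads to an equilibrium
in a small region that cannot be entered without risking a large residual. The
rule must either inspect all such regions early or make a large error late. Three
lemmas make this precise.

Fix $\ell\ge1$. A field $\Theta:\R^r\to\R^r$ is \emph{admissible} if it is
$\ell$-Lipschitz, is bounded by $\ell$, satisfies $\Theta=\Theta\circ\Pi_X$, and
has $u_j\Theta_j(u)\le0$ whenever $u\in X$ and $|u_j|=2$. We define such fields
by their values on $X$.

Let $\psi:\R^r\to[0,1]$ be smooth, equal to $1$ on the ball of radius $1/2$, and
supported in the open unit ball. Put $\varphi=\psi/\int\psi$. For
$\tau,\eta\in(0,1]$, define
\[
W_{\Theta,\eta}(u,d)=\psi(d/\eta)\int\big\langle\Theta(u+\tau\|d\|\varsigma),\,d\big\rangle
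\,\varphi(\varsigma)\,\mathrm d\varsigma .
\]
Let $\Theta_0$ and $\Theta$ be admissible, with
$\sup\|\Theta-\Theta_0\|\le\ell\eta$. Let $f:\R^r\to\R$ be continuously
differentiable, with $|f|\le\ell$ and $\|\nabla f\|\le\ell$. Put
$W=W_{\Theta_0,1}+W_{\Theta-\Theta_0,\eta}$ and, from now on, $u=y/\alpha$. The
game $\Gamma[\Theta_0,\Theta]$ has the costs
\[
\begin{aligned}
J^1&=\tfrac\alpha2\|x\|^2-\langle x,y\rangle-\epsilon W(u,x-u),\\
J^2&=\tfrac\alpha2\|y\|^2+\langle x,y\rangle-10\textstyle\sum_jy_j,\\
J^3&=\tfrac\alpha2\big(z-\epsilon f(u)\big)^2 .
\end{aligned}
\]
We take $f=0$ except in the proof of assertion 5).

\begin{lem}\label{lem:embed}
There are $\epsilon,c_0>0$, depending only on $r,\alpha,\ell$, such that
$\Gamma[\Theta_0,\Theta]\in\mathcal G$ and the following hold at every
$a=[x,y,z]$.
\begin{enumerate}
\item[1)] $\res(a)\ge c_0\|\Theta(u)\|$ and
$\res(a)\ge c_0\min\{1,\|x-u\|+|z-\epsilon f(u)|\}$.
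\item[2)] The costs and their gradients at $a$ depend on $\Theta_0$ and $\Theta$
only through their values within distance $\tau$ of $u$.
\item[3)] Unless $0<\|x-u\|<\eta$, the costs at $a$ equal those of
$\Gamma[\Theta_0,\Theta_0]$. The latter game does not depend on $\eta$.
\end{enumerate}
\end{lem}
See Appendix~\ref{app:embed}.

\begin{definition}
Let $\Theta_\circ$ be admissible. A Borel set $V\subseteq\R^r$ is a \emph{trap of
depth $\rho$} for $(\Theta_\circ,\tau)$ if there are a Borel set $Z\subseteq V$
and admissible fields $\Theta^\pm_\eta$, defined for all sufficiently small
$\eta\ge0$, such that:
\begin{enumerate}
\item[(T1)] $\sup\|\Theta^\pm_\eta-\Theta^\pm_0\|\le\ell\eta$;
\item[(T2)] $\Theta_0^\pm=\Theta_\circ$ within distance $\tau$ of every point
outside $V$;
\item[(T3)] $\Theta_\eta^+=\Theta_\eta^-$ within distance $\tau$ of every point
outside $Z$;
\item[(T4)] $\inf_{u\notin Z}\|\Theta^\pm_\eta(u)\|>0$ if $\eta>0$;
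\item[(T5)] $\max\{\|\Theta_\eta^+(u)\|,\|\Theta_\eta^-(u)\|\}\ge\rho$ for all
$u\in Z$.
\end{enumerate}
\end{definition}

\begin{lem}\label{lem:trap}
Suppose that $e_1(t)\to0$, and let $V$ be a trap of depth $\rho$ for
$(\Theta_\circ,\tau)$. Suppose that in $\Gamma[\Theta_\circ,\Theta_\circ]$ the
points $u(1),\dots,u(T)$ all avoid $V$ with probability at least $3/4$. Then in
some game of $\mathcal G$,
\[
\Pr\{\res(a(t))\ge c_0\rho\text{ for some }t>T\}\ge1/4 .
\]
In particular, $\sum_{t>T}e_p(t)^p\ge(c_0\rho)^p/4$ for $1\le p<\infty$.
\end{lem}

\begin{proof}
Choose $\eta>0$ so small that, in $\Gamma[\Theta_\circ,\Theta_\circ]$, the
probability that $0<\|x(t)-u(t)\|<\eta$ for some $t\le T$ is at most $1/4$. This
is possible because these events decrease to the empty set as $\eta\to0$.

Run the rule with the same seed in this game and in the two games
$\Gamma^\pm=\Gamma[\Theta_0^\pm,\Theta^\pm_\eta]$, all with the same $f$. By (T2)
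and Lemma~\ref{lem:embed}, with probability at least $1/2$ the first $T$ plays
coincide in the three games and have $u(t)\notin V$.

By (T3), the plays in $\Gamma^+$ and $\Gamma^-$ coincide up to and including the
first time $t_Z$ at which $u(t)\in Z$. By (T4), the residual is bounded away from
zero before $t_Z$. Since $e_1(t)\to0$, the time $t_Z$ is almost surely finite.

Thus $T<t_Z<\infty$ with probability at least $1/2$. By (T5), the play $a(t_Z)$
has residual at least $c_0\rho$ in $\Gamma^+$ or in $\Gamma^-$. One of these two
games therefore satisfies the claim.
\end{proof}

\begin{lem}\label{lem:exist}
The following hold if $\ell$ exceeds a constant depending only on $r$.
\begin{enumerate}
\item[1)] Every open ball of radius $\rho\le1$ with center in $[-1,1]^r$ is a
trap of depth $\rho/8$ for $(0,\rho/8)$.
\item[2)] Let $r\ge2$, $1\le p<r$ and $\delta>0$. There is $\rho>0$ with the
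following property. For every $\delta'>0$ there are a pair $(\Theta_\circ,\tau)$
and a nonempty finite family of traps of depth $\rho$ for it, such that each
$u\in\R^r$ lies in at most a fraction $\delta'+\delta\|\Theta_\circ(u)\|^p$ of
these traps.
\end{enumerate}
\end{lem}
The constructions are given in Appendix~\ref{app:traps}.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In each step we fix a sufficiently large $\ell$.

\textbf{Step 1. No rate for the distance.} Take $\Theta_0=0$ and
$\Theta^\pm(u)=\eta(\pm\mathbf e_1-u)$. By Lemmas~\ref{lem:family}
and~\ref{lem:embed}, the game $\Gamma[0,\Theta^\pm]$ has the unique GNE
$x=u=\pm\mathbf e_1$, $z=0$. Choose $\eta$ as in the proof of
Lemma~\ref{lem:trap}, with $T=t$. Then $a(t)$ is the same in both games with
probability at least $1/2$. The two equilibria are at least $2$ apart, so the two
expected distances sum to at least $1$. This proves 1).

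\textbf{Step 2. Guarantees for every play.} We may assume $e_\infty(t)\to0$.
Given $T$, put $b=\lceil(4T)^{1/r}\rceil$. The cube $[-1,1]^r$ contains $b^r$
disjoint open balls of radius $1/b$. In $\Gamma[0,0]$, one of them is visited by
$u(1),\dots,u(T)$ with probability at most $T/b^r\le1/4$. By
Lemmas~\ref{lem:trap} and~\ref{lem:exist}, we have $e_\infty(t)\ge c_0/(8b)$ for
some $t>T$. As $T$ is arbitrary, 2) follows.

\textbf{Step 3. Moments of order $p<r$.} Suppose that
$\sum_te_p(t)^p<\infty$. Then $e_1(t)\to0$. Choose $\delta>0$ with
$\delta c_0^{-p}\sum_te_p(t)^p\le1/8$, and let $\rho$ be given by
Lemma~\ref{lem:exist}. Next choose $T$ with
\[
\sum_{t>T}e_p(t)^p<(c_0\rho)^p/4 .
\]
Finally, take the family of traps for $\delta'=1/(8T)$.

Run the rule in $\Gamma[\Theta_\circ,\Theta_\circ]$, and draw a trap uniformly
and independently. The probability that it is visited by time $T$ is at most
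\[
T\delta'+\delta\sum_{t\le T}\Ex\|\Theta_\circ(u(t))\|^p
\le\tfrac18+\delta c_0^{-p}\sum_te_p(t)^p\le\tfrac14 .
\]
So some trap satisfies the hypothesis of Lemma~\ref{lem:trap}. This contradicts
the choice of $T$ and proves 3).

\textbf{Step 4. The first moment for $r\ge2$.} Let $\chi$ be a discrete Brouwer
function on $\{0,\dots,k\}^r$, with $k\ge4$ (Appendix~\ref{app:cited}). Identify
this grid with the grid of mesh $h=4/k$ in $X$. Let $\Theta$ be $h$ times the
multilinear interpolation of $\chi$. This field is admissible.

The values of $\chi$ on a grid cube never include two opposite unit vectors.
Hence $\|\Theta\|_1=h$ on every grid cube that has no zero of $\chi$ among its
vertices.

Take $\tau=h$. By Lemma~\ref{lem:embed}, one play of $\Gamma[\Theta,\Theta]$,
gradients included, can be simulated with at most $5^r$ queries to $\chi$.
Suppose that $e_1(t)<c_0h/(2\sqrt r)$. By Markov's inequality,
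$\|\Theta(u(t))\|_1<h$ with probability at least $1/2$. In that event, a grid
cube containing $\Pi_Xu(t)$ has a zero of $\chi$ as a vertex. So $5^rt+2^r$
queries find a zero with probability at least $1/2$.

This contradicts Theorem~\ref{th:CT} if $k=\lceil c\,t^{1/(r-1)}\rceil$ for a
large enough $c=c(r)$. For that $k$ we conclude that
$e_1(t)\ge2c_0/(\sqrt r\,k)$, which proves 4).

\textbf{Step 5. The first moment for $r=1$.} Suppose that $e_1(t)=O(t^{-\beta})$
with $\beta>1$, and fix $\beta'\in(1,\beta)$. With independent uniform signs
$s_{k,j}$, put
\[
f(u)=\sum_{k\ge1}2^{-k\beta'}\sum_{j\in\mathbb Z}s_{k,j}\,\psi(2^ku-j).
\]
This series and the series of derivatives converge uniformly, with bounds
independent of the signs. Run the rule in $\Gamma[0,0]$ with this $f$. For
$t\ge2$, let
\[
\delta_t=\min\Big\{1,\ \min_{t'<t}|u(t)-u(t')|\Big\}.
\]

If $\delta_t>0$, take the least $k\ge1$ with $2^{1-k}\le\delta_t$, so that
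$2^{-k}\ge\delta_t/4$. Let $j=\lfloor2^ku(t)+1/2\rfloor$. The bump
$\psi(2^k\cdot-j)$ equals $1$ at $u(t)$ and vanishes at all earlier $u(t')$.
Flipping $s_{k,j}$ therefore leaves $a(1),\dots,a(t)$ unchanged, and hence also
$(k,j)$. It is a measure-preserving involution that changes $f(u(t))$ by
$2\cdot2^{-k\beta'}$. By Lemma~\ref{lem:embed},
\[
e_1(t)\ge\tfrac{c_0}2\,\Ex\min\{1,\,2\epsilon(\delta_t/4)^{\beta'}\}.
\]
Jensen's inequality gives $\Ex\delta_t=O(t^{-\beta/\beta'})$, which is summable.
We fix signs for which $\Ex\sum_t\delta_t<\infty$, the expectation now being over
the seed alone.

For $\rho\le1/2$, the $\rho$-neighborhood of $\{u(t):t\ge1\}$ has length at most
$2\rho+\sum_{t\ge2}\min\{2\rho,\delta_t\}$. By dominated convergence, its
expected length tends to $0$ with $\rho$. By Fubini's theorem, some open interval
of radius $\rho>0$ with center in $[-1,1]$ is never visited, with probability at
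least $3/4$. Lemmas~\ref{lem:trap} and~\ref{lem:exist} then give
$\sum_{t>T}e_1(t)\ge c_0\rho/32$ for every $T$. This contradicts
$\sum_te_1(t)<\infty$ and proves 5).
\end{proof}

The two theorems identify the optimal exponent.

\begin{corollary}\label{cor:main}
Let $r\ge1$ and $1\le p\le\infty$, and let $q$ be given by \eqref{eq:q}. Under
Assumptions~\ref{as:smooth}--\ref{as:feas}, one of the two schedules makes the
$L^p$ norm of $\res(a(t))$ of order $O(t^{-1/q})$, with an additional factor
$(\ln t)^{1/p}$ if $p=r-1$. On the class $\mathcal G$, no learning rule has
$e_p(t)=O(t^{-\beta})$ with $\beta>1/q$.
\end{corollary}

\begin{proof}
For the upper bound, use the sweep schedule if $p\ge r$ and the bisection
schedule otherwise.

For the lower bound, note that $e_p$ is nondecreasing in $p$. If $r=1$, apply
assertion 5) of Theorem~\ref{th:lower}. If $r\ge2$ and $p\le r-1$, apply
assertion 4). In the remaining case, $q=\min\{p,r\}>1$. Choose $p'\in[1,q)$ with
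$\beta p'>1$. Then $e_p(t)=O(t^{-\beta})$ would give
$\sum_te_{p'}(t)^{p'}<\infty$, contrary to assertion 3).
\end{proof}

\begin{remark}
For the mean squared residual, the optimal exponent is $2$ for $r=1$, it is $1$
for $r=2$, and it is $2/(r-1)$ for $r\ge3$. These are worst cases over constraint
systems of rank $r$, and a particular system may be easier. Assertion 1) of
Theorem~\ref{th:lower} explains why we use the residual instead of the distance.
It parallels the known failure of distance criteria for Lipschitz equations
\cite{Sik}.
\end{remark}

\begin{remark}
In the class $\mathcal G$, the projection of any fixed point onto
$\prod_iC^i(a^{-i})$ is an $\alpha$-Lipschitz function of $a\in A$. This is the
parameter in the condition $\alpha L/\nu<1$ of \cite{NS}. Here
\[
\alpha L/\nu=\frac{1+\alpha^2}{1-\alpha/2}\longrightarrow1\qquad\text{as }\alpha\to0 .
\]
By assertion 4), the constant $1$ in that condition cannot be increased for any
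method that observes costs and gradients. With a larger constant, no positive
rate exponent is valid in all dimensions.
\end{remark}

\section{Example}
We illustrate the reduction by hand. Take the costs used in \cite{TK24},
\[
J^1=\tfrac32(a^1)^2+a^1a^2,\qquad J^2=\tfrac12(a^2)^2-a^1a^2,
\]
with the constraint $a^1+a^2\ge1$. Add the local bounds $|a^1|\le1$ and
$|a^2|\le3$. If the coupling constraint is shared, then $r=0$ and the variational
GNE is $[0,1]$.

Now let it bind player 2 only. Then $[0,1]$ is no longer an equilibrium, since
player 1 gains by lowering her action. We have $r=1$ and may take $Qa=a^1$. For
$u\in[-1,1]$ the frozen constraint is $a^2\ge1-u$, so
\[
a^*(u)=\big[-(1-u)/3,\ 1-u\big],\qquad F(u)=-(1+2u)/3 .
\]
The zero $u=-1/2$ gives the GNE $[-1/2,\,3/2]$.

\section{Conclusion}
For strongly monotone games with bounded, always feasible linear constraints, the
rank of the externality matrix determines the optimal worst-case exponent of
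learning from exact payoffs. One non-shared constraint can already rule out
geometric convergence and every uniform rate in distance. For guarantees on every
play, an exhaustive sweep over the $r$-dimensional externality is optimal.
Logarithmic factors for $r-1\le p<\infty$ remain open. So do the optimal
exponents under noisy feedback and under nonlinear constraints.

\appendix

\section{Proofs of Lemmas~\ref{lem:res} and~\ref{lem:family}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
The choice $v=-M(a)$, $w=g(a)$ shows that the residual is finite. If $a$ is a GNE
of $\Gamma_{v,w}$, then by \eqref{eq:kkt} any $a'$ is a GNE of $\Gamma_{v',w'}$,
where $v'=v+M(a)-M(a')$ and $w'=w+K(a'-a)$. This gives the Lipschitz bound.

A GNE has residual zero. Conversely, let $a$ be a GNE of $\Gamma_{v_k,w_k}$ with
$v_k,w_k\to0$. Then $g(a)\le0$. For large $k$, every constraint that is active at
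$a$ for $l+w_k$ is also active for $l$. So $-M^i(a)-v_k^i$ lies in the closed
cone generated by the active rows of $B^i$. Passing to the limit gives
\eqref{eq:kkt}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
1) Fix $y\in\R^D$. We first recall why the projection of $y$ onto $\{a:Ba\le b\}$
is $H$-Lipschitz in $b$, on the convex set of $b$ for which this polyhedron is
nonempty (compare \cite{Yen}). By Carath\'eodory's theorem, the projection equals
$y-B_I^\dagger(B_Iy-b_I)$ for some set $I$ of linearly independent rows, possibly
empty, with multipliers $(B_IB_I^\top)^{-1}(B_Iy-b_I)\ge0$. For each $I$, the
vectors $b$ for which these multipliers are nonnegative and this point is
feasible form a closed polyhedron. On it the projection is affine and
$H$-Lipschitz. Finitely many such polyhedra cover each segment, which gives the
claim.

By Assumption~\ref{as:mon}, the map $a\mapsto a-\gamma M(a)$ has Lipschitz
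constant at most $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$. Since
$a^*(u)=\Pi_{C(u)}(a^*(u)-\gamma M(a^*(u)))$, we obtain
\[
\|a^*(u)-a^*(u')\|\le H\|E\|\,\|u-u'\|
+\Big(1-\frac1{2\kappa^2}\Big)\|a^*(u)-a^*(u')\| .
\]

2) Put $a=a^*(u)$ and $w=P(Qa-\Pi_Yu)$. Then $Ka-l-w=Ba-l+P\,\Pi_Yu$. So the
optimality conditions of the variational inequality are the conditions
\eqref{eq:kkt} for $\Gamma_{0,w}$, with one common multiplier. As $Qa\in Y$, we
have $\|Qa-\Pi_Yu\|\le\|F(u)\|$. Hence $\|w\|\le\|E\|\,\|F(u)\|$.

3) We have $\|Qa^*(u)\|\le R$. Now apply Brouwer's theorem to
$u\mapsto Qa^*(u)$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:cell} and~\ref{lem:search}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
We show by induction that $\|\mu_\Delta-a^*(u_\Delta)\|\le h_j$. This holds at
the root. At level $j\ge1$, the center of the parent is at distance
$\sqrt r\,h_j$ from $u_\Delta$. So the initial distance from the state to
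$a^*(u_\Delta)$ is at most $2h_j+L_*\sqrt r\,h_j\le(\Lambda-1)h_j$.

By \eqref{eq:fd}, one iteration multiplies this distance by at most
$1-1/(2\kappa^2)$ and adds at most $\gamma\sqrt D\,L\sigma/2=h_j/(4\kappa^2)$.
After $k$ iterations the distance is therefore at most
\[
(\Lambda-1)h_j\exp\big(-k/(2\kappa^2)\big)+h_j/2 .
\]
At the last iteration this is at most $h_j$, which completes the induction.
Assertion 1) follows because $a^*$ and $F$ are $(L_*+1)$-Lipschitz.

Since $\sigma\le h_j/2$, every play is within $\Lambda h_j$ of $a^*(u_\Delta)$.
The parent is live and contains $u_\Delta$, so
$\|F(u_\Delta)\|_\infty\le4\Lambda h_{j-1}=8\Lambda h_j$. Lemmas~\ref{lem:res}
and~\ref{lem:family} now give 2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Every labeled point lies on the boundary of one of the nested boxes. After $i$
full cycles of cuts, all sides have at most $2^{k-i}$ grid steps. A cell of level
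$j$ contains $2^{k-j}$ grid points in each direction.

For each $i<j$, at most $r$ boxes occur after exactly $i$ full cycles. Each has
$2r$ facets, and the grid points of a facet lie in at most $(2^{j-i}+1)^{r-1}$
cells of level $j$. The grid points of all later boxes together lie in at most
$2^r$ such cells. Summing over $i$ gives at most $c_r2^{j(r-1)}$ cells.

Now let $u$ be a labeled point, and let $j$ be the level of $\Delta(u)$. If
$\Delta(u)$ is not live, Lemma~\ref{lem:cell} gives
$\|F(u)\|_\infty>2\Lambda h_j$. Otherwise $j=k$. In both cases,
\begin{equation}\label{eq:rel}
\|\hat F_{\Delta(u)}-F(u)\|_\infty\le\Lambda h_j
\le\tfrac12\|F(u)\|_\infty+\Lambda h_k .
\end{equation}
By Lemma~\ref{lem:family}, $F_i(u)\ge-h_k$ if $u_i$ is minimal on the grid, and
$F_i(u)\le h_k$ if it is maximal. Together with \eqref{eq:rel}, this shows that
\[
\begin{aligned}
b_i=0&\quad\text{implies}\quad F_i(u)\ge-\tfrac12\|F(u)\|_\infty-\Lambda h_k,\\
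b_i=1&\quad\text{implies}\quad F_i(u)\le\tfrac12\|F(u)\|_\infty+\Lambda h_k .
\end{aligned}
\]

Let $u$ be the vertex with label $0$ of the complete simplex. All its bits are
$0$. For each $i$, another vertex has $b_i=1$, and the values of $F$ at the two
vertices differ by at most $2\Lambda h_k$. Hence
$|F_i(u)|\le\frac12\|F(u)\|_\infty+4\Lambda h_k$ for all $i$, that is,
$\|F(u)\|_\infty\le8\Lambda h_k$.

By \eqref{eq:rel} and Lemma~\ref{lem:cell},
$\|\bar\mu_k-a^*(u)\|\le5\Lambda h_k$. Lemmas~\ref{lem:res} and~\ref{lem:family}
give $\res(\bar\mu_k)\le5\Lambda'h_k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Implied constants depend only on $r,\alpha,\ell$. Assertions 2) and 3) hold
because $W_{\Theta,\eta}(u,d)$ uses only values of $\Theta$ within $\tau\|d\|$ of
$u$, and vanishes if $d=0$ or $\|d\|\ge\eta$.

\emph{Membership in $\mathcal G$.} Let $\Xi$ be a $2\ell$-Lipschitz field bounded
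by $\ell\eta$. For $\varrho>0$, the average
$\int\Xi(u+\varrho\varsigma)\varphi(\varsigma)\,\mathrm d\varsigma$ is smooth in
$(u,\varrho)$. Its first derivatives are convolutions of the bounded derivative
of $\Xi$ with smooth kernels at scale $\varrho$. So they are $O(1)$, and the
second derivatives are $O(1/\varrho)$.

Substitute $\varrho=\tau\|d\|$ and call the result $\bar\Xi(u,d)$. For $d\ne0$,
its first derivatives are $O(1)$. The first derivatives of $\partial_d\bar\Xi$
are $O(\tau/\varrho+\tau/\|d\|)=O(1/\|d\|)$. Now
\[
\nabla_dW_{\Xi,\eta}=\psi(d/\eta)\big(\bar\Xi+(\partial_d\bar\Xi)^\top d\big)
+\eta^{-1}\langle\bar\Xi,d\rangle\,\nabla\psi(d/\eta).
\]
This map vanishes for $\|d\|\ge\eta$. It is $O(1)$, has $O(1)$ derivatives for
$d\ne0$, and extends continuously to $d=0$ with value $\Xi(u)$. Hence it is
$O(1)$-Lipschitz. Also $\nabla_uW_{\Xi,\eta}=O(\|d\|)$, so $W_{\Xi,\eta}$ is
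continuously differentiable.

Apply this to the two terms of $W$. It follows that $\nabla_dW$ is bounded and
$O(1)$-Lipschitz, and that $\nabla_dW(u,0)=\Theta(u)$. The pseudo-gradient is
\[
M=\big[\alpha x-y,\ \ x+\alpha y-10\cdot\mathbf 1,\ \ \alpha z\big]
-\epsilon\big[\nabla_dW(u,x-u),\ \ 0,\ \ \alpha f(u)\big].
\]
The first term is $\alpha$-strongly monotone and $\sqrt{1+\alpha^2}$-Lipschitz.
Choose $\epsilon\le1/\ell$ so small that the second term is bounded by $1$ and is
$\alpha^2/2$-Lipschitz. Then the game belongs to $\mathcal G$.

\emph{The residual.} Let $a$ be a GNE of $\Gamma_{v,w}$, with
$\delta=\|v\|+\|w\|\le\alpha/4$. Then $|x_j|\le9/4$ and $|y_j|\le13/4$.

The perturbed gradient of player 2 is negative in every coordinate, so each $y_j$
equals its upper bound. The bound that comes from $y\le\alpha x$ is at most
$5/2$, while the local one is at least $11/4$. Hence $\|y-\alpha x\|\le\delta$,
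that is, $\|x-u\|\le\delta/\alpha$.

Since $|\epsilon f|\le1$, player 3 cannot be optimal at either of her bounds.
Hence $|z-\epsilon f(u)|\le\delta/\alpha$.

The perturbed gradient of player 1 is $-\epsilon\Theta(u)+O(\delta)$. If its
coordinate $j$ is zero, then $\Theta_j(u)=O(\delta)$. If it is negative, then
$\Theta_j(u)\ge-O(\delta)$ and $x_j$ equals its upper bound. In that case $u$ is
within $O(\delta)$ of the face $\{u_j=2\}$ of $X$, on which $\Theta_j\le0$. So
again $\Theta_j(u)=O(\delta)$. The positive case is symmetric.

Thus $\|\Theta(u)\|+\|x-u\|+|z-\epsilon f(u)|=O(\res(a))$ whenever
$\res(a)<\alpha/4$. As $\|\Theta\|\le\ell$, assertion 1) follows. \qed

\section{Proof of Lemma~\ref{lem:exist}}\label{app:traps}

\begin{proof}[Proof of assertion 1)]
Let $o$ be the center of the ball. Take cutoffs $\chi_1,\chi_2$ that decrease
linearly from $1$ to $0$ as $\|u-o\|$ runs through $[\rho/4,\rho/2]$ and
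$[5\rho/8,3\rho/4]$, respectively. For $\eta\in[0,1]$, put
\[
\theta^\pm(u)=o-u\pm\tfrac\rho8\chi_1(u)\mathbf e_1,\qquad
\Theta^\pm_\eta=(\chi_2+\eta)\,\theta^\pm,\qquad
Z=\{u:\|u-o\|\le5\rho/8\}.
\]
On the support of $\chi_2$ we have $\|\theta^\pm\|\le\rho$, so the Lipschitz
constants do not depend on $\rho$. On $\partial X$ the fields equal $\eta(o-u)$.
Hence they are admissible.

Properties (T1)--(T3) follow from the supports of the cutoffs. Outside $Z$ the
norm of the fields is at least $5\eta\rho/8$, which is (T4). For (T5), note that
$\|\theta^+-\theta^-\|=\rho/4$ if $\|u-o\|\le\rho/4$, and that
$\|\theta^\pm\|\ge\rho/8$ otherwise.
\end{proof}

\begin{proof}[Proof of assertion 2)]
We build two interleaved self-similar trees. The field $\Theta_\circ$ vanishes on
the first tree, and on each branch of the second it is comparable to the size of
the branch. A trap corresponds to a path that runs through the first tree to a
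leaf and continues through the second.

Write $u=(u',s)\in\R^{r-1}\times\R$, and call $s$ the height. Fix an integer
$b\ge2$ such that $\vartheta=1/(8b)$ satisfies $b^r\vartheta^p>1$. This is
possible because $p<r$. The integers $2\le k_0\le k_1$ are chosen at the end.
Implied constants depend only on $r,p,b$.

\textbf{Step 1. The two trees.} Let $\Omega=[-1,1]^r$. Let $o_j=(o_j',o_{j,r})$,
$j\in[b^r]$, be the points of $\{-\frac12+\frac ib:0\le i<b\}^r$, and put
$\Psi_j(u)=o_j+\vartheta u$. The cubes $\Psi_j\Omega$ are disjoint and lie in
$(-\frac34,\frac34)^r$. Define polygonal arcs by their vertices:
\[
\begin{aligned}
I_j:&\quad-\mathbf e_r,\quad(o_j'-2\vartheta\mathbf e_1,-\tfrac34),\quad
o_j-2\vartheta(\mathbf e_1+\mathbf e_r),\quad o_j-\vartheta\mathbf e_r;\\
O_j:&\quad o_j+\vartheta\mathbf e_r,\quad o_j+2\vartheta(\mathbf e_1+\mathbf e_r),
\quad(o_j'+2\vartheta\mathbf e_1,\tfrac34),\quad\mathbf e_r .
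\end{aligned}
\]
Each arc is the graph of a $4\sqrt r$-Lipschitz function of the height. It meets
$\partial\Omega$ and the small cubes only at its endpoints.

No $I_j$ meets any $O_k$. Indeed, a common point would have height in
$[-\frac12,\frac12]$. At such heights, consider the offset of the first
coordinate from the grid of centers, whose spacing is $8\vartheta$. It lies in
$[-2\vartheta,0]$ on $I_j$ and in $[0,2\vartheta]$ on $O_k$. It vanishes only at
the endpoints $o_j-\vartheta\mathbf e_r$ and $o_k+\vartheta\mathbf e_r$, which
are distinct.

For a word $\omega=(\omega_1,\dots,\omega_k)$, let $\Omega_\omega$, $I_\omega$
and $O_\omega$ be the images of $\Psi_{\omega_k}\Omega$, $I_{\omega_k}$ and
$O_{\omega_k}$ under $\Psi_{\omega_1}\circ\dots\circ\Psi_{\omega_{k-1}}$. Write
$\omega|i$ for the prefix of length $i$, and let the empty word correspond to
$\Omega$. Put
\[
\Sigma=(\R^r\setminus\operatorname{int}\Omega)\cup\bigcup_{1\le|\omega|\le k_1}I_\omega,
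\qquad\phi(u)=\operatorname{dist}(u,\Sigma).
\]
We claim that there is $c_1\in(0,1]$, depending only on $r$ and $b$, such that
\begin{equation}\label{eq:phi}
c_1\vartheta^k\le\phi\le2\sqrt r\,\vartheta^{k-1}
\quad\text{on }O_\omega,\qquad2\le k=|\omega|\le k_1 .
\end{equation}
The upper bound holds because $O_\omega$ and $I_\omega$ both lie in
$\Omega_{\omega|k-1}$.

For the lower bound, rescale $\Omega_{\omega|k-2}$ to $\Omega$. The arc becomes
some $O_{(i,j)}$. The only arcs of $\Sigma$ that meet the interior of the cube are
those whose words extend $\omega|k-2$. After rescaling they lie in the compact set
\[
\partial\Omega\ \cup\bigcup_{1\le|\omega'|\le2}I_{\omega'}\ \cup\
\bigcup_{i',j'}\Psi_{i'}\Psi_{j'}\big(\Omega\cap\{s\le\tfrac34\}\big).
\]
By the properties of the arcs, this set is disjoint from each of the finitely
many $O_{(i,j)}$. Its positive distance from them gives \eqref{eq:phi}.

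\textbf{Step 2. A profile.} For $\zeta\ge0$, $v\in\R^{r-1}$ and $h\in\R$, define
$\Phi(\zeta,v,h)\in\R^{r-1}\times\R$ as follows. Its first part is the projection
of $v$ onto the ball of radius $(2\zeta-\max\{\|v\|,-h\})_+$ about the origin.
Its last coordinate is $\max\{-\zeta,\min\{h,\zeta-2\|v\|\}\}$. The map $\Phi$ is
Lipschitz with an absolute constant, and:
\begin{enumerate}
\item[(P1)] $\Phi=(0,-\zeta)$ if $\|v\|\ge2\zeta$ or $h\le-2\zeta$;
\item[(P2)] $\Phi$ does not depend on $h$ in the range $h\ge\zeta$;
\item[(P3)] $\|\Phi\|\ge\min\{\zeta/3,\|(v,h)\|\}$.
\end{enumerate}
To see (P3), note that the last coordinate is $-\zeta$ if $\|v\|\ge\zeta$ or
$h\le-\zeta$. Otherwise $\Phi=(v,\min\{h,\zeta-2\|v\|\})$, and
$\|v\|^2+(\zeta-2\|v\|)^2\ge\zeta^2/5$.

\textbf{Step 3. The fields.} Fix a word $\omega$ of length $k_1$. Concatenate the
vertical ray below $-\mathbf e_r$, the arcs $I_{\omega|1},\dots,I_{\omega|k_1}$,
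the vertical axis of $\Omega_\omega$, the arcs
$O_{\omega|k_1},\dots,O_{\omega|1}$, and the vertical ray above $\mathbf e_r$.
The result is a path $\{(\xi(s),s):s\in\R\}$, where $\xi$ is
$4\sqrt r$-Lipschitz. Let $s^-<s^+$ be the heights of the endpoints of
$O_{\omega|k_0}$. Then $s^+-s^-\ge\vartheta^{k_0}$. For $u\in X$, put
\[
\zeta_\eta(u)=\frac{\phi(u)}{100\sqrt r}+\eta,\qquad
\Theta_\circ(u)=\big(0,-\zeta_0(u)\big),
\]
\[
\Theta^\pm_\eta(u)=\Phi\big(\zeta_\eta(u),\ \xi(s)-u',\ s^\pm-s\big)
+\eta\,(-1-s)_+\,(-u',1).
\]
The field $\Theta_\circ$ does not depend on $\omega$. The bounds, the Lipschitz
constants and the constant in (T1) depend only on $r$.

Let $\eta\le1/2$. On $\partial X$ we have $\zeta_\eta=\eta$. On the side faces,
the first part of $\Phi$ vanishes by (P1), and the added term does not point
outward. On the top face, the last coordinate is $-\eta$. On the bottom face, it
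is at least $-\eta+\eta=0$. So all the fields are admissible.

For $k_0\le k\le k_1$, let $Z_k$ be the union of the closed balls with center
$\bar u\in O_{\omega|k}$ and radius $\phi(\bar u)/2$. Put $Z=Z_{k_0}$ and
$\tau=c_1\vartheta^{k_1}/4$. Let $V_\omega$ be the union of all $Z_k$ and of the
closed $\vartheta^{k_1}$-neighborhood of $\Omega_\omega$. These sets lie in the
interior of $X$, so it suffices to examine points $u\in X$.

\textbf{Step 4. The set $V_\omega$ is a trap.} Let
$\bar u=(\xi(\bar s),\bar s)$ be a point of the path. If
$\|\xi(s)-u'\|\le2\zeta_\eta(u)$ and $|s-\bar s|\le2\zeta_\eta(u)$, then
$\|u-\bar u\|\le12\sqrt r\,\zeta_\eta(u)$. Since $\phi$ is $1$-Lipschitz, this
implies
\begin{equation}\label{eq:near}
\|u-\bar u\|\le\phi(\bar u)/7+14\sqrt r\,\eta .
\end{equation}

(T2) Suppose that $\Theta_0^\pm(u)\ne\Theta_\circ(u)$. By (P1), $\phi(u)>0$, and
\eqref{eq:near} holds with $\eta=0$ and $\bar s=\min\{s,s^\pm\}$. Hence
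$\phi(\bar u)>0$. As $\bar s\le s^+$, the point $\bar u$ lies on some
$O_{\omega|k}$ with $k\ge k_0$, or on the axis of $\Omega_\omega$. In the first
case $\tau\le\phi(\bar u)/4$ by \eqref{eq:phi}. In the second case
$\phi(\bar u)\le2\vartheta^{k_1}$. In both cases the closed $\tau$-ball about $u$
lies in $V_\omega$.

(T3) Suppose that $\Theta_\eta^+(u)\ne\Theta_\eta^-(u)$. By (P1) and (P2),
\[
\|\xi(s)-u'\|<2\zeta_\eta(u),\qquad s^--\zeta_\eta(u)<s<s^++2\zeta_\eta(u).
\]
So \eqref{eq:near} holds for some $\bar u\in O_{\omega|k_0}$. For small $\eta$ it
gives $\|u-\bar u\|\le\phi(\bar u)/4$. Then the closed $\tau$-ball about $u$ lies
in $Z$.

(T4) Let $\eta>0$. For $s\ge-1$, property (P3) shows that $\Theta^\pm_\eta$ can
vanish only at $(\xi(s^\pm),s^\pm)$, an interior point of $Z$. For $s<-1$, the
first part of $\Theta^\pm_\eta$ is a positive multiple of $-u'$, and its last
coordinate is positive if $u'=0$. Compactness of $X$ gives (T4).

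(T5) On $Z$ we have $\phi\ge c_1\vartheta^{k_0}/2$ and $s>-1$. For one of the two
signs, $|s^\pm-s|\ge\vartheta^{k_0}/2$. By (P3), property (T5) holds with
\[
\rho=c_1\vartheta^{k_0}/(600\sqrt r).
\]

\textbf{Step 5. Counting the traps that contain a point.} Fix $u$, and draw
$\omega$ uniformly from the words of length $k_1$. If $u\in Z_k$, then
\eqref{eq:phi} gives $\phi(u)\ge c_1\vartheta^k/2$, and the cube
$\Omega_{\omega|k}$ lies within distance $O(\vartheta^k)$ of $u$. The cubes of
words of length $k$ are disjoint and have side $2\vartheta^k$, so only $O(1)$ of
them are that close. Hence
\[
\Pr\{u\in Z_k\}=O\big(b^{-rk}\,(\phi(u)/\vartheta^k)^p\big).
\]
In the same way, $u$ is within $\vartheta^{k_1}$ of $\Omega_\omega$ with
probability $O(b^{-rk_1})$. Summing over $k\ge k_0$ gives
\[
\Pr\{u\in V_\omega\}=O\big(b^{-rk_1}\big)
+O\big((b^r\vartheta^p)^{-k_0}\big)\,\|\Theta_\circ(u)\|^p .
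\]
Choose $k_0$ so that the second coefficient is at most $\delta$. This fixes
$\rho$. Then choose $k_1\ge k_0$ so that the first term is at most $\delta'$.
\end{proof}

\section{Results from \cite{Kuhn} and \cite{CT}}\label{app:cited}

The standard triangulation of a cubical grid consists of the simplices whose
vertices are obtained from a grid point by increasing each coordinate by one
step, one at a time, in some order.

\begin{lem}[Cubical Sperner lemma \cite{Kuhn}]
Let $k\ge1$. Let each point of $\{0,\dots,k\}^r$ carry bits $b_1,\dots,b_r$, with
$b_j=0$ if its coordinate $j$ is $0$ and $b_j=1$ if that coordinate is $k$. Label
the point by the least $j$ with $b_j=1$, or by $0$ if there is none. Then an odd
number of simplices of the standard triangulation carry all labels $0,\dots,r$.
\end{lem}

A complete simplex has exactly one facet with the labels $1,\dots,r$. Every other
simplex has zero or two such facets. Each interior facet of a box belongs to two
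of its simplices. Hence the number of complete simplices in a box has the same
parity as the number of such facets on its boundary.

A \emph{discrete Brouwer function} is a map
$\chi:\{0,\dots,k\}^r\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_r\}$ with two
properties. First, $x+\chi(x)$ belongs to the grid for every $x$. Second,
$\|\chi(x)-\chi(x')\|_\infty\le1$ whenever $\|x-x'\|_\infty\le1$. Every such
function has a zero.

\begin{theorem}[\cite{CT}]\label{th:CT}
For each $r\ge2$ there is $c>0$ such that the following holds for all large $k$.
A randomized algorithm that finds a zero of every discrete Brouwer function on
$\{0,\dots,k\}^r$ with probability at least $1/2$ makes at least $ck^{r-1}$
queries in the worst case.
\end{theorem}

A zero can be verified with one query, so the bounded-error and expected-cost
forms of this statement agree up to a constant factor.

\end{document}
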